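# In-Network Sparsity-Regularized Rank Minimization: Convergence and Global Optimality from Any Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Networked agents can estimate a low-rank matrix and a compressed sparse matrix from incomplete data using the alternating-direction iterations of Mardani, Mateos, and Giannakis. These nonconvex iterations are known to solve the underlying convex problem if they converge and if their limit passes a spectral-norm test. This paper removes the first hypothesis and replaces the second with a condition on the problem. Once the penalty exceeds a polynomial in the problem parameters, the unmodified iterations converge from every initialization, for every factor width and every connected network. With a vanishing dither, the limit is almost surely globally optimal above an explicit width threshold. No restricted isometry, incoherence, or sampling assumption is needed, and the threshold is asymptotically tight within a factor of two. For almost all data, repeated runs with local residual feedback reduce the required width to the rank of the solution.

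## I. Introduction

Consider a data matrix $Y$ with $T$ columns, observed on an index set $\Omega$. It is modeled as $X+RA$ plus noise, where $X$ has low rank, $A$ is sparse, and $R$ is known and has $F$ columns. Let $\mathcal P$ zero the entries outside $\Omega$, and take $Y=\mathcal P(Y)$. For $\lambda_*,\lambda_1>0$, the estimator of interest is

$$\text{(P1)}\qquad J^\star:=\min_{X,A}\;J(X,A),\qquad J(X,A):=\tfrac12\|\mathcal P(Y-X-RA)\|_F^2+\lambda_*\|X\|_*+\lambda_1\|A\|_1 .$$

Writing $X=LQ'$, with factors of width $\rho$, gives the separable but nonconvex problem

$$\text{(P2)}\qquad \min_{L,Q,A}\;g(L,Q,A):=\tfrac12\|\mathcal P(Y-LQ'-RA)\|_F^2+\tfrac{\lambda_*}2\big(\|L\|_F^2+\|Q\|_F^2\big)+\lambda_1\|A\|_1 .$$

Mardani, Mateos, and Giannakis [1] solve (P2) over a network by a three-block alternating-direction method of multipliers (AD-MoM). Their main result [1, Prop. 2] has two hypotheses. If the iterates converge, the agents reach consensus. If the limiting residual also has spectral norm at most $\lambda_*$, the limit solves (P1). Convergence is listed as an open problem in [2], [3], and [4] reports runs in which AD-MoM fails to converge on (P2).

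To the best of the author's knowledge, later theory does not cover these iterations. The analysis in [5] needs a smooth last block whose range covers all the constraints. The primal-dual results in [6], [7] treat costs that are smooth in the consensus variable. Here every agent applies an $\ell_1$-norm to a consensus variable. Existing remedies change the algorithm, by adding a smoothing sequence with step sizes governed by Hoffman constants [8], or an outer loop [9]. Decentralized Frank–Wolfe methods [10] retain convexity, but do not keep the rank of the iterates fixed.

As for the second hypothesis, second-order stationary points of factorized nuclear-norm problems are globally optimal under restricted isometry or strong convexity conditions [11], whose sharp forms appear in [12], [13]. These conditions fail for (P1) as soon as one entry is missing. Rank deficiency also certifies optimality of such points [14], but it is again a property of the unknown limit.

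This paper proves that the algorithm of [1] converges, and gives a condition on (P1) under which a lightly dithered version reaches the global optimum (Section III). The main tool is a sign property of the $\ell_1$-norm, which bounds the multiplier increments as if the cost were smooth. It is combined with the potential function of Hong [6], the Łojasiewicz argument of Attouch and Bolte [15], and random perturbations in the spirit of [16]. Section IV gives applications, and Section V shows that conditions on both the penalty and the width are necessary. Section VI concludes, and the longer proofs are in the Appendix.

*Notation:* The Frobenius norm of a matrix or of a collection of matrices is $|\cdot|$, and $|x|_H^2:=\langle x,Hx\rangle$. The spectral norm is $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros, and a prime denotes transposition.

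## II. Preliminaries and Problem Statement

There are $N\ge2$ agents. Agent $n$ holds row blocks $Y_n$ and $R_n$, and communicates with its neighbors $\mathcal J_n$ in an undirected graph. The assumptions of [1] are:

**(a1)** *The graph is connected.*

**(a2)** *The solutions $\hat X$ of (P1) have rank at most $\rho$.*

Assumption (a1) is in force throughout, whereas (a2) is used only where stated. Let $\Gamma$ be any upper bound on
$$N,\quad F,\quad T,\quad |Y|,\quad \|R\|,\quad \lambda_*,\quad 1/\lambda_*,\quad \lambda_1,\quad 1/\lambda_1 .$$

A pair $(\hat X,\hat A)$ with residual $\hat Z:=\mathcal P(Y-\hat X-R\hat A)$ solves (P1) if and only if
$$\|\hat Z\|\le\lambda_*,\qquad \langle\hat Z,\hat X\rangle=\lambda_*\|\hat X\|_*,\qquad R'\hat Z\in\lambda_1\partial\|\hat A\|_1 .$$
All solutions share the same $\hat Z$, namely the projection of $Y$ onto
$$\mathcal K:=\{Z=\mathcal P(Z):\ \|Z\|\le\lambda_*,\ \|R'Z\|_\infty\le\lambda_1\}.$$
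In particular, $|\hat Z|\le|Y|$.

A stationary point $(\bar L,\bar Q,\bar A)$ of (P2), with $\bar X:=\bar L\bar Q'$ and residual $\bar Z$, satisfies
$$\bar Z\bar Q=\lambda_*\bar L,\qquad \bar Z'\bar L=\lambda_*\bar Q,\qquad R'\bar Z\in\lambda_1\partial\|\bar A\|_1. \tag{1}$$
Hence $\bar L'\bar L=\bar Q'\bar Q$, and this matrix has eigenvalues $\sigma_1(\bar X),\dots,\sigma_\rho(\bar X)$. It follows that
$$\langle\bar Z,\bar X\rangle=\lambda_*\|\bar X\|_*,\qquad \bar Z\text{ has at least }\operatorname{rank}(\bar X)\text{ singular values equal to }\lambda_* . \tag{2}$$
Thus $(\bar X,\bar A)$ solves (P1) exactly when $\|\bar Z\|\le\lambda_*$, which is the test of [1].

Finally, set $\Phi(Q,A):=\min_L g(L,Q,A)$. Then $0\in\partial\Phi(Q,A)$ exactly when $(Q,A)$, together with the minimizing $L$, is stationary for (P2).

The goal is to decide, without reference to the trajectory, whether the iterations converge and whether their limit passes the test.

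## III. Guarantees for In-Network Operation

### A. The distributed iterations

Let $r_n(L,Q,B):=\frac12|\mathcal P(Y_n-LQ'-R_nB)|^2$, and let $\operatorname{soft}_\tau$ be entrywise soft-thresholding at level $\tau$. The following is [1, Algorithm 1], with the customary dual step equal to the penalty $c$.

**Algorithm 1 (agent $n$).** Set $M_n^0,O_n^0,P_n^0,A_n^1,B_n^1$ to zero, and choose $L_n^1,Q_n^1$ arbitrarily. For $k=1,2,\dots$, with all sums over $m\in\mathcal J_n$:

$$
\begin{aligned}
\textbf{[S1]}\quad & M_n^k=M_n^{k-1}+c(B_n^k-A_n^k),\\
& O_n^k=O_n^{k-1}+c\textstyle\sum(Q_n^k-Q_m^k),\qquad P_n^k=P_n^{k-1}+c\sum(A_n^k-A_m^k),\\
\textbf{[S2]}\quad & Q_n^{k+1}=\arg\min_Q\ r_n(L_n^k,Q,B_n^k)+\tfrac{\lambda_*}{2N}|Q|^2+\langle O_n^k,Q\rangle+c\textstyle\sum\big|Q-\tfrac12(Q_n^k+Q_m^k)\big|^2,\\
& A_n^{k+1}=[c(1+2|\mathcal J_n|)]^{-1}\operatorname{soft}_{\lambda_1/N}\big(M_n^k+cB_n^k-P_n^k+c\textstyle\sum(A_n^k+A_m^k)\big),\\
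\textbf{[S3]}\quad & L_n^{k+1}=\arg\min_L\ r_n(L,Q_n^{k+1},B_n^k)+\tfrac{\lambda_*}2|L|^2,\\
\textbf{[S4]}\quad & B_n^{k+1}=\arg\min_B\ r_n(L_n^{k+1},Q_n^{k+1},B)+\langle M_n^k,B\rangle+\tfrac c2|B-A_n^{k+1}|^2 .
\end{aligned}
$$

### B. Convergence from any initialization

Stack the consensus variables as $x=(Q_n,A_n)_{n=1}^N$, and put $\psi(x):=\frac{\lambda_1}N\sum_n\|A_n\|_1$. Let $\mathcal L$ and $\mathcal S$ be the Laplacian and the signless Laplacian of the graph, acting on the agent index. The obstacle to a descent argument is that subgradients of $\psi$ can jump. The next lemma shows that the jumps have a favorable sign.

**Lemma 1.** *Define $z$ entrywise as the point of least magnitude in $[\min_nx_n,\max_nx_n]$, copy it to all agents, and set $y:=x-z$. Then*
$$|y|\le N|x|_{\mathcal L},\qquad \partial\psi(x)\subseteq\partial\psi(y)\cap\partial\psi(z).$$
*Consequently, $\langle y,s-\tilde s\rangle\ge0$ whenever $s\in\partial\psi(x)$ and $\tilde s$ is a subgradient of $\psi$ at any point.*

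*Proof.* For each entry, $|y_n|\le\max_mx_m-\min_mx_m$. By Cauchy–Schwarz along a path, the square of this range is at most $N-1$ times the sum of squared differences over the edges. Summing over agents and entries gives the norm bound.

Each entry of $y_n$ and of $z$ is either zero or has the sign of the corresponding entry of $x_n$. This gives the inclusion. Finally, $\langle y,s\rangle=\psi(y)\ge\langle y,\tilde s\rangle$. ∎

The first result is proved in Appendices A and B.

**Proposition 1.** *There is an absolute constant $a_0$ such that the following hold for every $c\ge c_0:=\Gamma^{a_0}$, every $\rho\ge1$, and every initialization.*

*i) All primal and dual iterates of Algorithm 1 converge. The limits of $Q_n^k$ and $A_n^k$ do not depend on $n$, and the limit $(\bar L,\bar Q,\bar A)$ is stationary for (P2).*

*ii) With $z^k$ obtained from $x^k$ as in Lemma 1,*
$$|x^k-z^k|^2+\operatorname{dist}^2(0,\partial\Phi(z^k))=o(1/k).$$

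*iii) If $\|\bar Z\|\le\lambda_*$ and $\sigma_{r+1}(\bar Z)<\lambda_*$, where $r=\operatorname{rank}(\bar X)$, the convergence is R-linear.*

### C. Global optimality

No deterministic guarantee of optimality can cover every initialization, since $L=Q=0$ is invariant. A very small amount of randomness resolves this.

**Dither.** Fix $\varepsilon\in(0,1]$. At the iterations $k=4,8,16,\dots$, independently draw $(\Xi,\Upsilon_1,\dots,\Upsilon_N)$ uniformly from the sphere
$$N|\Xi|^2+\sum_n|\Upsilon_n|^2=1,\qquad \sum_n\Upsilon_n=0,$$
where all matrices are $T\times\rho$. Add $\varepsilon k^{-1/2}\Xi$ to each $Q_n^k$, and $\varepsilon k^{-1/2}\Upsilon_n$ to $O_n^k$, as soon as these are computed. With shared randomness, this requires no additional messages.

The relevant property of (P1) is the accumulated spectral gap
$$\gamma_\rho:=\sum_{i=1}^\rho\big(\lambda_*-\sigma_i(\hat Z)\big).$$

**Proposition 2.** *Let $c\ge c_0$ and $\alpha:=1+c_0/c\le2$. For every initialization and every $\varepsilon\in(0,1]$, the dithered iterations satisfy Proposition 1 i). With probability one,*
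$$\|\bar Z\|\le\lambda_*+\alpha\,\sigma_\rho(\bar X). \tag{3}$$
*On this event, the following hold for any solution $\hat X$ of (P1).*

*i) The limit $(\bar X,\bar A)$ is a global optimum of (P1) whenever*
$$\gamma_\rho\ge\alpha\|\hat X\|_* . \tag{4}$$

*ii) For every $\rho$, one has $J(\bar X,\bar A)-J^\star\le\alpha\|\bar X\|_*\|\hat X\|_*/\rho$.*

Bounds of the form (3) are known for second-order stationary points of smooth factorized costs [12], [17]. Here (3) is proved for the limit of the nonsmooth distributed iterations, with no nondegeneracy assumption on $\bar A$. The proof is in Appendix C, and uses the following comparison.

**Lemma 2.** *Suppose that $\operatorname{rank}(X)\le\rho$, $\langle Z,X\rangle=\lambda_*\|X\|_*$, and $R'Z\in\lambda_1\partial\|A\|_1$. With $\nu:=\max\{\|Z\|-\lambda_*,0\}$,*
$$\langle Z-\hat Z,\ \hat X-X+R(\hat A-A)\rangle\le\nu\|\hat X\|_*-\gamma_\rho\,\sigma_\rho(X).$$

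*Proof.* First, $\langle Z-\hat Z,\hat X\rangle\le\nu\|\hat X\|_*$. Next, von Neumann's trace inequality gives
$$\langle Z-\hat Z,X\rangle\ge\sum_{i\le\rho}\sigma_i(X)\big(\lambda_*-\sigma_i(\hat Z)\big)\ge\gamma_\rho\sigma_\rho(X).$$
The remaining term is nonpositive by monotonicity of $\partial\|\cdot\|_1$. ∎

**Remark 1 (Choice of the width).** If $\delta:=\lambda_*-\sigma_{r+1}(\hat Z)>0$ for some $r$, then (4) holds for
$$\rho\ge r+\alpha\|\hat X\|_*/\delta .$$
Moreover, $\gamma_\rho\ge\rho\lambda_*-\sqrt\rho\,|\hat Z|\ge\rho\lambda_*/2-|\hat Z|^2/(2\lambda_*)$. Hence (4) also holds for $\rho\ge4J^\star/\lambda_*^2$, and $J^\star$ may be replaced by the cost of any available estimate.

## IV. Applications

### A. Traffic anomalies and matrix completion

The anomaly identification algorithm DUNA of [1] is Algorithm 1 with all entries observed. The matrix completion algorithm DMC is the case $R=0$, in which $A_n^k=0$ and the value of $\lambda_1$ is immaterial. Propositions 1 and 2 therefore apply to both, for arbitrary routing matrices and sampling patterns.

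### B. Operating at the rank of the solution

When (4) requires messages that are too wide, the agents can enlarge the gap instead. Fix $\kappa>1$ and set $Z^{(0)}=0$. In run $j\ge1$, apply the dithered algorithm, from any initialization, with data $Y+(\kappa-1)Z^{(j-1)}$ and weights $\kappa\lambda_*,\kappa\lambda_1$. Denote its limit by $(X^{(j)},A^{(j)})$ and its limiting residual by $\kappa Z^{(j)}$. Each agent updates its own rows of the data locally.

This outer loop is a method of multipliers [18]. Its factorized subproblems are analyzed locally, for semidefinite programs, in [19]. Inequality (3) gives a global statement for (P1), proved in Appendix D.

**Proposition 3.** *Suppose $\delta:=\lambda_*-\sigma_{\rho+1}(\hat Z)>0$. With $\tau:=2\|\hat X\|_*/(\rho\lambda_*)$, choose*
$$\kappa\ge2(\tau+\tau^2)(1+|Y|^2/\delta^2),\qquad c\ge(2\kappa\Gamma)^{a_0}.$$
*Almost surely, for every $j\ge1$ with $(1-1/\kappa)^j|Y|^2<\delta^2$,*
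$$J(X^{(j)},A^{(j)})-J^\star\le2\kappa^2|Y|^2(1-1/\kappa)^{j-1}.$$
*For all $Y$ outside a Lebesgue-null subset of $\mathbb R^\Omega$, assumption (a2) implies $\delta>0$.*

## V. Analytical Tests

Two explicit instances show the limits of Propositions 1 and 2. They are verified in Appendix E.

**Proposition 4.** *i) Let $N=2$, $T=\rho=1$, and $R=0$, and let each agent observe the same scalar $y$. If $c<y^2/(2\lambda_*)-\lambda_*/4$, there are initializations from which Algorithm 1 does not converge.*

*ii) Let $\rho\ge2$, $R=0$, and $\lambda_*=1$. Let $Y$ be square of order $\rho+1$, with its diagonal unobserved and all other entries equal to $2$. Then (P1) has a unique solution, which has rank one, and*
$$\frac{\gamma_\rho}{\|\hat X\|_*}=\frac{(\rho-1)^2}{(2\rho-1)(\rho+1)} .$$
*For all sufficiently large $c$ and sufficiently small $\varepsilon\ge0$, the iterations converge to a nonoptimal point from an open set of initializations.*

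By i), the penalty must in general be at least of order $|Y|^2/\lambda_*$. By ii), assumption (a2) alone does not make a single run optimal. Since the displayed ratio tends to $1/2$, the factor $\alpha$ in (4), which tends to $1$ as $c$ grows, cannot be replaced by any constant below $1/2$.

## VI. Concluding Summary

The algorithm of [1] converges from every initialization under a polynomially bounded penalty. With a vanishing dither and a width satisfying (4), it almost surely attains the centralized optimum.

The exponent $a_0$ has not been optimized. Proposition 2 does not bound the time needed to leave a saddle point, and Proposition 3 counts complete runs. Whether random initialization alone can replace the dither is not settled here.

## Appendix

The symbol $C$ denotes a positive quantity, changing from line to line, that is bounded by a fixed power of $\Gamma$. It does not depend on $c$, $\rho$, $k$, $\varepsilon$, or the initialization. The exponent $a_0$ is chosen to meet the finitely many requirements of the form $c_0\ge C$ below. Constants $K$ may depend on the trajectory.

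Write $\Delta a^k:=a^k-a^{k-1}$. Variables without an agent index are stacked, and $R$ acts on them agent by agent. The value $\varepsilon=0$ gives the unmodified algorithm.

### A. A potential function for Algorithm 1

**Step 1: Elimination of $L$.** Let $L_n(Q,B)$ be the minimizer in [S3], let $Z_n(Q,B)$ be the corresponding residual, and define
$$f_n(Q,B):=\min_L\big\{r_n(L,Q,B)+\tfrac{\lambda_*}2|L|^2\big\}+\tfrac{\lambda_*}{2N}|Q|^2,\qquad f(x):=\sum_nf_n(x_n).$$
At consensus points, $f+\psi=\Phi$.

For a row with observed column set $S$, let $Q_S$ consist of the corresponding rows of $Q$, and put $W:=\lambda_*(\lambda_*I+Q_SQ_S')^{-1}$. Solving the ridge regression row by row gives
$$Z_n=\mathcal W\,\mathcal P(Y_n-R_nB),\qquad L_n=Z_nQ/\lambda_*,\qquad \nabla f_n=\big(\tfrac{\lambda_*}NQ-Z_n'L_n,\ -R_n'Z_n\big), \tag{5}$$
where $\mathcal W$ applies $W$ to the observed part of each row. Thus $0\preceq\mathcal W\preceq I$, and $f$ is smooth and semialgebraic.

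One has $\|WQ_S\|\le\sqrt{\lambda_*}$, $\|Q_S'WQ_S\|\le\lambda_*$, and
$$dW=-W(dQ_S\,Q_S'+Q_S\,dQ_S')W/\lambda_* .$$
Therefore $W$ and $Q_S'W$ are bounded and Lipschitz in spectral norm, with constants depending only on $\lambda_*$. On $\{|B|\le C\}$, with no restriction on $Q$, the maps $Z_n,L_n$ are consequently bounded by $C$, and $Z_n,L_n,\nabla f_n$ are $C$-Lipschitz.

**Step 2: A uniform bound on $A^k,B^k,M^k$.** Let $k\ge2$. By [S4] and [S1],
$$M^k=R'\big[Z(Q^k,B^{k-1})-\mathcal PR\Delta B^k\big]=R'\big[Z(Q^k,B^k)-(I-\mathcal W)\mathcal PR\Delta B^k\big].$$
Hence
$$|M^k-R'Z(Q^k,B^k)|\le\Gamma^2|\Delta B^k|. \tag{6}$$
The $A$-update reads
$$s^k-M^k+c\Delta B^k+P^k+c\mathcal S\Delta A^k=0,\qquad s^k\in\partial\psi(x^k). \tag{7}$$

Consider the usual energy of convex AD-MoM,
$$E_k:=|A^k|_{\mathcal S}^2+|B^k|^2+c^{-2}\big(|P^k|_{\mathcal L^\dagger}^2+|M^k|^2\big),\qquad E_1=0 .$$
Here $P^k$ lies in the range of $\mathcal L$, and $\|\mathcal L^\dagger\|\le N^2$ by Lemma 1. Take the inner product of (7) with $A^k=B^k-\Delta M^k/c$, and use $\Delta P^k=c\mathcal LA^k$. This yields
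$$\tfrac c2\big(\Delta E_k+|A^k-B^{k-1}|^2+|\Delta A^k|_{\mathcal S}^2\big)+\psi(x^k)\le\langle M^k,B^k\rangle\le\tfrac14|Y|^2+\Gamma^2|\Delta B^k||B^k|. \tag{8}$$
The last inequality uses (6) and $\langle\mathcal W(Y-b),b\rangle\le|Y|^2/4$.

Suppose $E_j\le\beta^2$ for all $j<k$, where $1\le\beta^2\le c$. The constants that follow do not depend on $\beta$. Step [S2] gives $|A^k|\le C\beta$, and (6) gives $|M^j|\le C(1+|B^j|+|B^{j-1}|)$. Since $B^k=A^k+\Delta M^k/c$, for $c\ge C$ one obtains
$$|B^k|+|M^k|+|M^{k-1}|\le C\beta .$$
Thus $|\Delta B^k|\le|A^k-B^{k-1}|+C\beta/c$, and the right side of (8) is at most $C+\frac c4|A^k-B^{k-1}|^2$.

If $E_k>E_{k-1}$, then (8) bounds $|A^k|$, $|A^k-B^{k-1}|$, and $|\Delta A^k|_{\mathcal S}$ by $C$. The same bound follows for $|M^k|/c$, $|B^k|$, and $|\Delta B^k|$, and then for $|P^k|/c$ by (7). So $E_k\le C$ in this case. Choosing $\beta^2\ge1$ to be this last constant closes the induction. Therefore $|A^k|+|B^k|+|M^k|\le C$ for all $k$, and Step 1 applies along the whole trajectory.

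**Step 3: An inexact gradient recursion.** Let $\xi^k$ and $\eta^k$ be the dithers added to $x^k$ and to $(O^k,P^k)$. Take $x^k$ after its dither and $p^k:=(O^k,P^k)$ before its dither, and set $u^k:=\Delta x^k-\xi^k$. Note that $\mathcal L\xi^k=0$, while $p^k$ and $\eta^k$ sum to zero over the agents.

Let $H$ act as $\mathcal S$ on the $Q$-part and as $\mathcal S+I$ on the $A$-part. Then $0\preceq H\preceq2NI$ and $H+\mathcal L/2\succeq I$. For $k\ge2$, steps [S1] and [S2] become
$$G^k+s^k+p^k+cHu^k=0,\qquad p^k=p^{k-1}+\eta^{k-1}+c\mathcal Lx^k . \tag{9}$$
The $A$-part of $G^k$ is $-M^{k-1}-\Delta M^{k-1}$. Its $Q$-part at agent $n$ is the gradient of $r_n(L_n^{k-1},\cdot,B_n^{k-1})+\frac{\lambda_*}{2N}|\cdot|^2$ at the undithered $Q_n^k$.

Define
$$\omega_k:=|\nabla f(x^k)-\nabla f(x^k-\xi^k)+\eta^k|,\qquad m_1:=1,\qquad m_k^2:=\tfrac12m_{k-1}^2+|u^k|^2+\omega_k^2 .$$
Also let $b^k:=B^k-A^k=\Delta M^k/c$ and $\zeta^k:=M^k+\nabla_Af(x^k)$. By (6),
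$$|\zeta^k|\le C\big(|u^k|+|b^k|+|b^{k-1}|\big).$$
Differencing $M^k=\zeta^k-\nabla_Af(x^k)$ gives, for $k\ge3$,
$$c|b^k|\le C\big(m_k+|b^k|+|b^{k-1}|+|b^{k-2}|\big).$$
Now $b^1=0$, $c|b^2|=|M^2|\le Cm_2$, and $m_{k-1}\le\sqrt2\,m_k$. Induction therefore gives $c|b^k|\le Cm_k$ for $c\ge C$.

Set $e^k:=G^k-\nabla f(x^{k-1})$ and $\tilde e^k:=\nabla f(x^k)+\eta^k-G^k$. Then
$$|e^k|+|\tilde e^k|\le Cm_k,\qquad k\ge3. \tag{10}$$
Indeed, the $A$-part of $e^k$ is $-\zeta^{k-1}-cb^{k-1}$. For the $Q$-part, $L^{k-1}=L(Q^{k-1},B^{k-2})$, and the residual in $G^k$ differs from $Z(Q^{k-1},B^{k-2})$ by at most $C(|u^k|+|\Delta B^{k-1}|)$. Since $|B^{k-2}-A^{k-1}|\le Cm_k$, Step 1 bounds $e^k$. Finally, $|\tilde e^k|\le\omega_k+C|u^k|+|e^k|$.

**Step 4: Descent.** For $k\ge4$, differencing (9) gives
$$h^k+\Delta s^k+c\mathcal Lx^k+cH\Delta u^k=0,\qquad h^k:=e^k+\tilde e^{k-1},\quad |h^k|\le Cm_k . \tag{11}$$
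Take the inner product with $y^k:=x^k-z^k$. Lemma 1 gives $\langle y^k,\Delta s^k\rangle\ge0$, and so
$$c|x^k|_{\mathcal L}^2\le N|x^k|_{\mathcal L}\big(Cm_k+c\sqrt{2N}\,|\Delta u^k|_H\big).$$
Consequently,
$$c|x^k|_{\mathcal L}^2\le Cm_k^2/c+4N^3c|\Delta u^k|_H^2 . \tag{12}$$

Next, take the inner product of (11) with $u^k$, and use $\langle\Delta s^k,u^k\rangle\ge0$. With $\Theta_k:=\frac c2(|x^k|_{\mathcal L}^2+|u^k|_H^2)$, this gives
$$\Delta\Theta_k+\tfrac c2|\Delta u^k|_H^2\le Cm_k|u^k|. \tag{13}$$

Define
$$\Lambda_k:=f(x^k)+\psi(x^k)+\langle p^k+\eta^k,x^k\rangle+\tfrac c2|x^k|_{\mathcal L}^2,$$
$$\pi_k:=f(x^k)-f(x^k-\xi^k)+\langle\eta^k,x^k\rangle .$$
The multiplier term in $\Lambda_k$ changes by $\langle\eta^k,x^k\rangle+\langle p^k,u^k\rangle+c\langle\mathcal Lx^k,x^{k-1}\rangle$. Smoothness of $f$, convexity of $\psi$, and (9)–(10) then yield
$$
\begin{aligned}
\Delta\Lambda_k&\le\pi_k+\langle\nabla f(x^{k-1})+s^k+p^k,u^k\rangle+C|u^k|^2+c|x^k|_{\mathcal L}^2-\tfrac c2|u^k|_{\mathcal L}^2\\
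&\le\pi_k-c|u^k|^2+c|x^k|_{\mathcal L}^2+Cm_k|u^k| .
\end{aligned}
$$
Combining this with (12), (13), and Young's inequality gives a constant $1\le C_1\le C$ such that
$$\Delta(\Lambda_k+16N^3\Theta_k)\le\pi_k-\tfrac c2|u^k|^2-c|x^k|_{\mathcal L}^2+C_1m_k^2/c .$$

Set
$$V_k:=\Lambda_k+16N^3\Theta_k+\frac{2C_1}cm_k^2,\qquad d_k^2:=\frac c4|u^k|^2+c|x^k|_{\mathcal L}^2+\frac{m_k^2}c,\qquad \iota_k:=\pi_k+\frac{4C_1}c\omega_k^2 .$$
Since $\Delta m_k^2=2|u^k|^2+2\omega_k^2-m_k^2$, for $c^2\ge16C_1$ one obtains
$$V_k+d_k^2\le V_{k-1}+\iota_k,\qquad k\ge4. \tag{14}$$
At iterations without dither, $\iota_k=0$.

**Step 5: Comparison with $\Phi$.** By Lemma 1, $\psi(x^k)-\psi(z^k)=\langle s^k,y^k\rangle$. With (9), this implies
$$\big|\Lambda_k-\tfrac c2|x^k|_{\mathcal L}^2-\Phi(z^k)-\langle\tilde e^k-cHu^k,y^k\rangle\big|\le C|y^k|^2 .$$
Both $c|\langle Hu^k,y^k\rangle|$ and $c|y^k|^2$ are at most $N^3\Theta_k$. If $C_1$ is chosen large enough and $c\ge C$, then also
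$$|\tilde e^k||y^k|+C|y^k|^2\le c|y^k|^2+C_1m_k^2/c .$$
Hence, for $k\ge3$,
$$\Phi(z^k)+c|y^k|^2\le V_k\le\Phi(z^k)+Cd_k^2 . \tag{15}$$

Lemma 1 also shows that $\sum_n(\nabla f_n(z^k)+s_n^k)\in\partial\Phi(z^k)$. Summing (9) over the agents gives
$$\operatorname{dist}(0,\partial\Phi(z^k))\le C\big(|y^k|+m_k+c|u^k|\big)\le C\sqrt c\,d_k . \tag{16}$$

### B. Proof of Proposition 1

**Claim i).** The argument covers every realization of the dither. Let $\varepsilon_k$ equal $\varepsilon k^{-1/2}$ at dither times and zero otherwise.

By (15), $V_k\ge0$ and $|x^k|^2\le C(1+V_k)$. Therefore
$$|\iota_k|\le C\varepsilon_k(1+|x^k|)\le C\varepsilon_k\sqrt{1+V_k},$$
and (14) gives
$$\sqrt{1+V_k}\le\sqrt{1+V_{k-1}}+C\varepsilon_k. \tag{17}$$
So $V_k$ and $x^k$ are bounded, and $\sum_k|\iota_k|^a<\infty$ for every $a>0$. By (14), $V_k$ converges to some $V_\infty$, and $d_k\to0$. By (15)–(16), every cluster point of $z^k$ is stationary and has value $V_\infty$.

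The Łojasiewicz inequality [20, Thm. 3.1] states that, near a stationary point $\bar z$ of a continuous semialgebraic function $\Phi$,
$$|\Phi(z)-\Phi(\bar z)|^\theta\le K\operatorname{dist}(0,\partial\Phi(z))$$
for some $\theta<1$ and $K$. Cover the compact cluster set by finitely many such neighborhoods, and choose a common $\theta\in(1/2,1)$. With $w_k:=V_k-V_\infty$, (15)–(16) give, for large $k$,
$$(|w_k|+d_k^2)^\theta\le Kd_k . \tag{18}$$

Let $\varphi(t):=\operatorname{sign}(t)|t|^{1-\theta}$. By (18) and (14),
$$\frac{1-\theta}Kd_k\le\varphi(w_k+d_k^2)-\varphi(w_k)\le\varphi(w_{k-1})-\varphi(w_k)+2|\iota_k|^{1-\theta}.$$
Thus $\sum_kd_k<\infty$. The increments of $x^k$ and $p^k$ are then summable, and $y^k,b^k\to0$. Convergence of $B^k$, $L^k$, and $M^k$ follows from their update formulas.

**Claim ii).** At every sufficiently late iteration $i$ without dither, (14) and (18) give
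$$\int_{w_i}^{w_{i-1}}|t|^{-2\theta}\,dt\ge K^{-2}. \tag{19}$$
If $\varepsilon=0$, then $w_k$ decreases to zero. Summing (19) gives $w_k=O(k^{-1/(2\theta-1)})=o(1/k)$. The claim follows from $d_k^2\le w_{k-1}$, Lemma 1, and (16).

**Claim iii).** It suffices to prove the Łojasiewicz inequality with $\theta=1/2$ at the limit. Then (18) gives $w_k\le K^2(w_{k-1}-w_k)$, so $w_k$ and $d_k$ decay geometrically. Related growth estimates under strict complementarity appear in [19].

Put
$$U:=\begin{bmatrix}L\\Q\end{bmatrix},\qquad \mathcal T(Z):=\begin{bmatrix}\lambda_*I&-Z\\-Z'&\lambda_*I\end{bmatrix}.$$
For two points with residuals $Z$ and $Z^\circ$, direct expansion gives
$$
\begin{aligned}
g(U^\circ,A^\circ)-g(U,A)={}&\tfrac12|Z^\circ-Z|^2+\tfrac12\langle\mathcal T(Z),U^\circ U^{\circ\prime}-UU'\rangle\\
&+\lambda_1(\|A^\circ\|_1-\|A\|_1)-\langle R'Z,A^\circ-A\rangle .
\end{aligned}\tag{20}
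$$
Take $z=(Q,A)$ near the limit, with $L=L(Q,A)$. Expanding about the limit, where $\bar Z=\hat Z$, shows that
$$\vartheta:=\Phi(z)-J^\star=\tfrac12|Z-\hat Z|^2+\tfrac12\langle\mathcal T(\hat Z),UU'\rangle+\big(\lambda_1\|A\|_1-\langle R'\hat Z,A\rangle\big).$$
All three terms are nonnegative. By hypothesis, the kernel of $\mathcal T(\hat Z)$ equals the range of $\bar U$. If $E$ is an orthonormal basis of it, then $|U-EE'U|=O(\sqrt\vartheta)$. Moreover, $\Sigma:=E'UU'E$ is near a fixed positive definite matrix.

The conditions
$$\mathcal P([E\Sigma^\circ E']_{12}+RA^\circ)=Y-\hat Z,\qquad \lambda_1\|A^\circ\|_1\le\langle R'\hat Z,A^\circ\rangle,$$
with $\Sigma^\circ$ symmetric, form a feasible finite linear system. The pair $(\Sigma,A)$ violates it by $O(\sqrt\vartheta)$. By Hoffman's bound [21], the distance to the solution set of such a system is at most a constant times the violation. Choose a solution within $O(\sqrt\vartheta)$, and set
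$$U^\circ:=E(\Sigma^\circ)^{1/2}\Sigma^{-1/2}E'U .$$
Then $(U^\circ,A^\circ)$ is optimal, and its distance $t$ from $(U,A)$ is $O(\sqrt\vartheta)$.

Apply (20), using $\mathcal T(Z)\succeq-|Z-\hat Z|I$ and $\nabla_Ug=\mathcal T(Z)U$, whose $L$-part vanishes. This gives
$$\vartheta\le t\operatorname{dist}(0,\partial\Phi(z))+\tfrac12|Z-\hat Z|t^2-\tfrac12|Z-\hat Z|^2\le t\operatorname{dist}(0,\partial\Phi(z))+t^4/8 .$$
For small $\vartheta$, it follows that $\sqrt\vartheta\le K\operatorname{dist}(0,\partial\Phi(z))$. ∎

### C. Proof of Proposition 2

Convergence to a consensus stationary point $\bar x$ was proved in Appendix B.

**Step 1: A late dither cannot lower the potential much.** Let $k=2^j$ be large. If $w_{k-1}>0$, summing (19) over $k/2<i<k$ gives $w_{k-1}=O(k^{-1/(2\theta-1)})$. If $w_k<0$, summing over $k<i<2k$ gives the same bound on $|w_k|$. Since $\iota_k\ge w_k-w_{k-1}$ and $2\theta-1<1$, every realization satisfies
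$$\liminf_{j\to\infty}2^j\iota_{2^j}\ge0 . \tag{21}$$

**Step 2: A second-order inequality.** At $k=2^j$, write $(\xi^k,\eta^k)=\varepsilon_k(\xi,\eta)$, with $(\xi,\eta)$ on the unit sphere. Taylor expansion about the undithered iterate gives
$$\iota_k=\varepsilon_k\ell_j(\xi,\eta)+\varepsilon_k^2\big(q(\xi,\eta)+o(1)\big),$$
where $\ell_j$ is a linear form determined by the earlier dithers, and
$$q(\xi,\eta):=\tfrac12\langle\xi,\nabla^2f(\bar x)\xi\rangle+\frac{4C_1}c|\nabla^2f(\bar x)\xi+\eta|^2 .$$

Fix a nonempty set $\mathcal U$ from a countable base of open sets of the sphere. Consider the event that draw $j$ lies in $\mathcal U\cup(-\mathcal U)$ and has $\ell_j\le0$. By symmetry, its probability given the past is at least $\Pr(\mathcal U)/2$. Almost surely, this event therefore occurs infinitely often, simultaneously for all such $\mathcal U$.

If $q$ took a negative value, it would be bounded above by a negative number on some $\mathcal U\cup(-\mathcal U)$. This would contradict (21). Hence, almost surely, $q\ge0$ on the whole dither space.

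**Step 3: Proof of (3).** By (1)–(2),
$$\langle\bar Z,Y\rangle=|\bar Z|^2+\lambda_*\|\bar X\|_*+\lambda_1\|\bar A\|_1,$$
so $|\bar Z|+|\bar Q|\le C$. Put $\nu:=\max\{\|\bar Z\|-\lambda_*,0\}$ and $\sigma:=\sigma_\rho(\bar X)$. Only the case $\nu>0$ needs proof.

Let $\mathbf a,\mathbf v$ be leading left and right singular vectors of $\bar Z$. By (1), $\bar L'\mathbf a=0$ and $\bar Q'\mathbf v=0$. Choose a unit vector $\mathbf w$ with $|\bar L\mathbf w|^2=|\bar Q\mathbf w|^2=\sigma$, and let $\xi$ equal $(\mathbf v\mathbf w',0)$ at every agent.

The function $t\mapsto g(\bar L+t\mathbf a\mathbf w',\bar Q+t\mathbf v\mathbf w',\bar A)$ majorizes $\Phi(\bar Q+t\mathbf v\mathbf w',\bar A)$, with equality at $t=0$. Comparing second derivatives gives
$$\langle\xi,\nabla^2f(\bar x)\xi\rangle\le\big|\mathcal P\big(\mathbf a(\bar Q\mathbf w)'+\bar L\mathbf w\mathbf v'\big)\big|^2-2\nu\le2\sigma-2\nu .$$

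By (5), the derivative of $Z$ along $\xi$ is
$$-\lambda_*^{-1}\mathcal W\mathcal P\big(\bar Z[\mathbf v(\bar Q\mathbf w)'+\bar Q\mathbf w\mathbf v']\big),$$
which has norm at most $C\sqrt\sigma$. So the $A$-part of $\nabla^2f(\bar x)\xi$ has norm at most $C\sqrt\sigma$. Up to an error of the same size, its $Q$-parts sum over the agents to
$$(\lambda_*-\|\bar Z\|^2/\lambda_*)\,\mathbf v\mathbf w',$$
which has norm at most $C\nu$.

Choose $\eta$ to cancel the deviations of these $Q$-parts from their average. Since $\nu\le C$,
$$0\le q(\xi,\eta)\le\sigma-\nu+\frac Cc(\sigma+\nu).$$
For $c\ge c_0\ge4C$, this implies $\nu\le(1+c_0/c)\sigma$, which is (3).

**Step 4: Optimality.** Lemma 2 and (3) give
$$|\bar Z-\hat Z|^2\le\big(\alpha\|\hat X\|_*-\gamma_\rho\big)\sigma .$$
Under (4), it follows that $\bar Z=\hat Z$. Thus $\|\bar Z\|\le\lambda_*$, proving i).

Linearizing the quadratic loss at $(\bar X,\bar A)$ and using (1)–(2) yields
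$$J^\star\ge J(\bar X,\bar A)+\big(\lambda_*\|\hat X\|_*-\langle\bar Z,\hat X\rangle\big)+\big(\lambda_1\|\hat A\|_1-\langle R'\bar Z,\hat A\rangle\big)\ge J(\bar X,\bar A)-\nu\|\hat X\|_* .$$
Since $\nu\le\alpha\sigma\le\alpha\|\bar X\|_*/\rho$, claim ii) follows. ∎

### D. Proof of Proposition 3

Abbreviate $Z:=Z^{(j)}$, $X:=X^{(j)}$, $A:=A^{(j)}$, $D:=Z-\hat Z$, and $D_-:=Z^{(j-1)}-\hat Z$. Assume inductively that $|D_-|\le|Y|$, which holds for $j=1$. The parameters of run $j$ are then bounded by $2\kappa\Gamma$, so (3) gives
$$\nu:=\max\{\|Z\|-\lambda_*,0\}\le2\sigma_\rho(X)/\kappa .$$

The definition of $Z$ reads
$$Z+(\kappa-1)(D-D_-)=\mathcal P(Y-X-RA). \tag{22}$$
Subtract $\hat Z$, take the inner product with $D$, and apply Lemma 2 to obtain
$$|D|^2+\tfrac{\kappa-1}2\big(|D|^2-|D_-|^2+|D-D_-|^2\big)\le\nu\|\hat X\|_* . \tag{23}$$

The inner product of (22) with $Z$ gives
$$\lambda_*\|X\|_*\le|Y|^2/4+(\kappa-1)|Z||D-D_-| .$$
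Using $\sigma_\rho(X)\le\|X\|_*/\rho$, Young's inequality, and $|Z|^2\le2|Y|^2+2|D|^2$, one finds
$$\nu\|\hat X\|_*\le\tfrac{\kappa-1}2|D-D_-|^2+\frac{\tau+\tau^2}\kappa\big(|Y|^2+|D|^2\big).$$

If $\nu>0$, then $X$ has rank $\rho$, so (2) gives $\sigma_{\rho+1}(Z)\ge\lambda_*$. By Weyl's inequality, $|D|\ge\delta$, and the last term above is at most $|D|^2/2$. Whether or not $\nu>0$, (23) therefore yields
$$|D|^2\le(1-1/\kappa)|D_-|^2 .$$
This closes the induction.

Once $|D|<\delta$, one has $\nu=0$ and $Z\in\mathcal K$. Weak duality gives $J^\star\ge\langle Y,Z\rangle-\frac12|Z|^2$. By (22),
$$J(X,A)-J^\star\le\tfrac12|\mathcal P(Y-X-RA)-Z|^2=\tfrac12(\kappa-1)^2|D-D_-|^2\le2\kappa^2|D_-|^2,$$
which proves the rate.

For the last claim, use the following theorem [22]. If $h$ is a proper convex function, then for almost every $Y$, any minimizer $\hat Z$ of $h-\langle Y,\cdot\rangle$ has $Y$ in the relative interior of $\partial h(\hat Z)$. Take $h$ to be $\frac12|\cdot|^2$ restricted to $\mathcal K$. Then $Y-\hat Z$ lies in the relative interior of the normal cone of $\mathcal K$ at $\hat Z$.

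Because zero strictly satisfies both norm constraints, this cone is the image under $(X,A)\mapsto\mathcal P(X+RA)$ of
$$\{U_1\Sigma V_1':\Sigma\succeq0\}\times\{A:\langle R'\hat Z,A\rangle=\lambda_1\|A\|_1\}.$$
Here $U_1,V_1$ contain the singular vectors of $\hat Z$ for the value $\lambda_*$. Linear maps commute with relative interiors [23, Thm. 6.6], so some solution of (P1) has $\Sigma\succ0$. By (a2), the multiplicity of $\lambda_*$ is at most $\rho$, that is, $\delta>0$. ∎

### E. Proof of Proposition 4

**Claim i).** Start from $Q_1=-Q_2=q\ne0$ and $L_1=-L_2=l(q):=yq/(q^2+\lambda_*)$. The antisymmetry persists, and $(q,o):=(Q_1^k,O_1^k)$ evolves by
$$q^+=\frac{y\,l(q)-o}{l(q)^2+\lambda_*/2+2c},\qquad o^+=o+2cq^+ .$$
The origin is the only fixed point, and it is its own only preimage.

Put $b:=(\lambda_*/2+2c)^{-1}$ and $a:=by^2/\lambda_*>1$. The Jacobian at the origin has characteristic polynomial
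$$t^2-(a+1-2cb)t+a .$$
This is positive at $t=\pm1$, and the product of its roots exceeds one. So both roots lie outside the unit circle, and no nonzero orbit converges. Since convergence of $q$ would force convergence of $o$, the sequence $Q_1^k$ does not converge.

**Claim ii).** Let $m:=\rho+1$ and $\mathbf a:=\mathbf 1/\sqrt m$, so that $\mathcal P(\mathbf 1\mathbf 1')=m\mathbf a\mathbf a'-I$. The matrix $\hat X=(2-1/\rho)\mathbf 1\mathbf 1'$ has residual $\hat Z=\mathcal P(\mathbf 1\mathbf 1')/\rho$, with singular values $1,1/\rho,\dots,1/\rho$. It satisfies the optimality conditions. These also force every solution to be a multiple of $\mathbf a\mathbf a'$ with the same residual. Uniqueness and the stated ratio follow.

Let $U$ be an orthonormal basis of $\mathbf a^\perp$, and set $\bar Q=-\bar L=\sqrt m\,U$. This point is stationary, with $\bar Z=m\mathbf a\mathbf a'-I$ and $\|\bar Z\|=\rho>1$.

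Write an arbitrary perturbation as $\dot L=UK_1+\mathbf a\mathbf b_1'$ and $\dot Q=UK_2+\mathbf a\mathbf b_2'$. Then
$$\dot X=\sqrt m\,\big[U(K_1-K_2')U'+\mathbf a(U\mathbf b_1)'-U\mathbf b_2\mathbf a'\big].$$
The skew-symmetric part of $\dot X$ has zero diagonal and squared norm at least $\frac m2|\mathbf b_1+\mathbf b_2|^2$. Hence the second derivative of $g$ satisfies
$$|\mathcal P\dot X|^2+|\dot L+\dot Q|^2-2m\,\mathbf b_1'\mathbf b_2\ \ge\ |\dot L+\dot Q|^2+\tfrac m2|\mathbf b_1-\mathbf b_2|^2 .$$

If the second derivative vanishes, then $\mathbf b_1=\mathbf b_2=0$, $K_2=-K_1$, and $\dot X$ is diagonal. Since also $\dot X\mathbf 1=0$, one gets $\dot X=0$, so $K_1$ is skew-symmetric. These are exactly the directions tangent to the orbit of $(\bar L,\bar Q)$ under common orthogonal rotations. That compact orbit is therefore a strict local minimizing set of $g$.

It follows that there are $r_0,h>0$ with two properties. Within distance $2r_0$ of the orbit of $\bar Q$, the residual has spectral norm greater than one. At distances in $[r_0,2r_0]$, one has $\Phi(Q,0)\ge\Phi(\bar Q,0)+h$.

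Initialize with $Q_n^1=\bar Q$ and $L^1=\bar L$. As $c\to\infty$, the first two steps have size $O(1/c)$, so (15) gives $V_3\le\Phi(\bar Q,0)+O(1/c)$. By (14), (15), and (17), uniformly in $k$,
$$\Phi(z^k)\le\Phi(\bar Q,0)+O(1/c+\varepsilon),\qquad |\Delta z^k|=O(c^{-1/2}+\varepsilon).$$
For large $c$ and small $\varepsilon$, the sequence $z^k$ can neither enter nor jump over the shell of distances $[r_0,2r_0]$. Its limit is thus nonoptimal. Since $V_3$ and $z^3$ depend continuously on the initialization, the same holds on an open set. ∎
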